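\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Threshold of Community Detection\\ under Sparse Geometric Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sparse two-community stochastic block model, with mean degree $d$ and signal $\lambda$, to which a latent random geometric graph of bounded mean degree is added. We identify an effective degree $D>d$ that takes the place of $d$ in the Kesten--Stigum condition. A single polynomial-time algorithm, given none of the parameters, weakly recovers the communities whenever $\lambda^2>D$. No estimator does so when $\lambda^2\le D$, provided that the geometric graph is subcritical and $d$ is large, or that the geometric degree is a small enough constant. For a geometric graph of any strength, the threshold is $d+\beta+o(1)$ as $d\to\infty$, where $\beta\le2$ is the mean number of geometric bridges at a vertex.
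\end{abstract}

\section*{Introduction}

Sparse networks tend to have both communities and many short cycles. The stochastic block model accounts for the first feature, and random geometric graphs for the second. P\'ech\'e and Perchet \cite{PP} proposed to superpose the two, and to regard the geometric edges as a noise of which the statistician may be unaware.

We consider their model when all mean degrees are bounded. Each of $N$ vertices independently receives a uniform label $\sigma_i\in\{\pm1\}$ and an independent position $X_i\sim\mathcal N(0,I_2)$. Given these, two graphs $S$ and $H$ are drawn with independent edges:
$$\Pb\{ij\in S\mid\sigma\}=\frac{d+\lambda\sigma_i\sigma_j}{N},\qquad
\Pb\{ij\in H\mid X\}=\kappa e^{-\gamma|X_i-X_j|^2},\qquad \gamma=\frac{\kappa N}{2c}.$$
The constants $d>|\lambda|$, $\kappa\in(0,1)$ and $c>0$ are fixed, and we put $\theta=\lambda/d$. The number $c$ is the limiting mean geometric degree at the origin. Only the union $G=S\cup H$ is observed.\footnote{In \cite{PP} the two probabilities are added. Given the labels, this changes the law of $G$ by $o(1)$ in total variation.} With $\langle x,y\rangle=\frac1N\sum_ix_iy_i$, we distinguish two situations.

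\medskip
\noindent\begin{tabular}{rl}
\textbf{Weak recovery:}& an estimator $x\in\{\pm1\}^N$ has $\lim_{\varepsilon\to0}\liminf_N\Pb\{|\langle x,\sigma\rangle|\ge\varepsilon\}=1$.\\
\textbf{Impossibility:}& every estimator with $\langle x,x\rangle=1$ has $\langle x,\sigma\rangle\to0$ in probability.
\end{tabular}
\medskip

\noindent The first notion is stronger than a positive expected overlap. It is slightly weaker than the one in \cite{PP}, where $\varepsilon$ is fixed.

Without noise, weak recovery is possible exactly when $\lambda^2>d$. This Kesten--Stigum threshold was predicted in \cite{DKMZ} and established in \cite{MNS15,Mas,MNS18}. For the perturbed model, \cite{PP} shows that spectral methods succeed when $\gamma\ll N/\log N$ and $\lambda$ exceeds a constant multiple of $c$, and leaves the sparse regime open.

Several related lines of work exist. Spectral methods can be made resistant to a limited number of short cycles \cite{ABRS,SM}. Above the Kesten--Stigum threshold, efficient algorithms tolerate a small enough linear number of adversarial edges \cite{DDNS,MRW}, even with nearly optimal accuracy \cite{HHMRS}. These last results apply here when $c$ is small in terms of $d$ and $\lambda$, but they do not locate the threshold. Monotone adversaries are known to move it \cite{MPW}. Other geometric block models have been analyzed with observed positions \cite{ABS}, or with hidden positions and superlogarithmic degrees \cite{ASV}. To our knowledge, the threshold of the sparse perturbed model had not been determined for any $c>0$.

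We will define an \emph{effective degree} $D=D(d,\kappa,c)>d$ and prove the following.

\noindent -- If $\lambda^2>D$, weak recovery is achieved in polynomial time, by an algorithm that knows none of the parameters (Theorem \ref{th:alg}).

\noindent -- If $\lambda^2\le D$, recovery is impossible. This holds in the whole subcritical phase of $H$ when $d$ is large, and for every $d$ when $c$ is small (Theorem \ref{th:exact}). In these regimes $D$ is the exact threshold and there is no computational gap.

\noindent -- For every $c$, whether or not $H$ percolates, the statistical and computational thresholds both equal $d+\beta+o(1)$ as $d\to\infty$ (Theorem \ref{th:all}). Here $\beta\le2$ is the mean number of bridges of $H$ at a vertex. It tends to zero both as $c\to0$ and as $c\to\infty$, so the most harmful noise has intermediate strength.

The effective degree weights each path by the posterior probability that it lies in $S$. It plays the role that the Fisher information of the noise plays for spiked matrices with independent entries \cite{PWBM}; see also the labelled block model of \cite{HLM}. The difficulty here is that the hidden types of the edges are dependent, and that information on the labels is also information on the types. Restrictions to large degrees or small perturbations are familiar from other proofs that a Kesten--Stigum bound is tight \cite{BCMR,Sly,MSS}.

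Section \ref{se:local} describes the local limit and the effective degree. Section \ref{se:sbm} contains the three theorems. The lemmas are proved in the Appendix. We write w.h.p.\ for ``with probability tending to one'', and $K$ for constants that may change from line to line.

\section{Local analysis of the perturbed graph}\label{se:local}

\subsection{The limit graph and its bridges}

Rescale the plane by $\sqrt\gamma$ around a uniformly chosen vertex $o$. Since $e^{-|X_o|^2/2}$ is uniform on $[0,1]$, the graph $H$ converges locally to the following random connection model. Draw $U$ uniformly in $[0,1]$, add the origin $o$ to a Poisson process of intensity $cU/(\pi\kappa)$, and join $x$ to $y$ with probability $\kappa e^{-|x-y|^2}$. Given $U$, the mean degree is $cU$.

Let $C$ be the cluster of $o$, viewed as an abstract rooted graph, and let $\nu$ be its law. Let $C_{\max}$ be the cluster when $U=1$. We use two known facts. There is almost surely at most one infinite cluster \cite[Ch.~6]{MR}. If $c$ is below the percolation threshold $c_*=c_*(\kappa)\ge1$ of the model with $U=1$, then $|C_{\max}|$ has an exponential tail \cite{Hig,CL}.

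The limit $\G$ of $G$ is built recursively. Start from $C$, and give each of its vertices a Poisson$(d)$ number of new edges, each leading to the root of an independent copy of $\G$. The set of all these new edges is again called $S$. Each tree of $S$ independently carries symmetric labels that form a Markov chain with correlation $\theta$ across each edge. By the usual exploration argument, $(G,S,\sigma)$ converges locally in probability to $(\G,S,\sigma)$, and balls of fixed radius have bounded moments of all orders.

Conditioning on $\G$ means conditioning on the graph alone. To avoid automorphisms, vertices carry independent uniform tags, which are ignored in isomorphism classes. \emph{Replicas} $S',S''$ are further independent samples of $S$ given $\G$. A local limit is unimodular \cite{AL}. Hence the conditional law of $S$ can be chosen not to depend on the root, and the mass transport principle applies to $\G$ with its replicas. The Mecke formula \cite{LP} will be used freely.

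A \emph{bridge} is an edge on no cycle. Removing a bridge $ov$ from a graph $F$ leaves two rooted sides $F^o$ and $F^v$. Conversely, $F\oplus F'$ is obtained by joining the two roots, and keeps the root of $F$.

\begin{lemma}\label{le:psi}
Almost surely, every bridge of $C$ has a finite side. There is a symmetric function $\psi\ge0$ such that, for all $\Phi\ge0$ and an independent copy $C'$ of $C$,
\begin{equation}\label{eq:psi}
\E\sum_{v:\ ov\text{ bridge of }C}\Phi(C^o,C^v)=\E\big[\psi(C,C')\Phi(C,C')\big],\qquad \sup_F\E\,\psi(C,F)\le c.
\end{equation}
If $c<c_*$ and $\Omega\ge0$ is increasing under inclusion, then $\sup_F\E[\psi(C,F)\Omega(C)]\le c\,\E\,\Omega(C_{\max})$. Finally, $\beta:=\E\,\psi(C,C')$ satisfies $0<\beta\le\min\{2,c/2\}$ and tends to $0$ as $c\to\infty$.
\end{lemma}

Let $\G'$ be an independent copy of $\G$, and let $\Phi$ now depend on the types and labels too. The Mecke formula and \eqref{eq:psi} give
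\begin{equation}\label{eq:cut}
\E\sum_{v:\ ov\text{ bridge of }\G}\Phi(\G^o,\G^v)=\E\Big[\big(d(1+\theta\sigma_o\sigma'_o)+\psi(C,C')\big)\Phi(\G,\G')\Big].
\end{equation}
The first term accounts for $ov\in S$ and the second for $ov\in H$. Thus a bridge whose sides are $\G$ and $\G'$ belongs to $S$ with posterior probability
$$p(\G,\G')=\frac{d}{d+r(\G,\G')},\qquad r(\G,\G')=\E[\psi(C,C')\mid\G,\G'].$$

\subsection{The effective degree}

For a finite set of edges $\omega$, put $q(\omega)=\Pb\{\omega\subset S\mid\G\}$. Summing over the self-avoiding paths of length $k$ from $o$, define
\begin{equation}\label{eq:D}
V_k=\sum_{|\omega|=k}q(\omega)^2,\qquad n_k=\E V_k,\qquad \rho=\lim_{k\to\infty}n_k^{1/k},\qquad \boxed{D=d^2/\rho.}
\end{equation}
None of these depends on $\lambda$, and $\lambda^2>D$ means $\theta^2\rho>1$. For comparison, an Erd\H os--R\'enyi noise of degree $c<1$ has $\psi\equiv c$, and \eqref{eq:D} returns the correct value $D=d+c$.

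Let $Z_k$ count the paths of length $k$ from $o$ in $S\cap S'$, so that $V_k=\E[Z_k\mid\G]$. We also put $\rho_0=d^2/(d+c)$ and introduce the positive operator
$$\T f(F)=d\,\E\big[p(\G,F)f(\G\oplus F)\big].$$
The first part of the next lemma is an analogue of the tree-graph inequalities of percolation \cite{AN}.

\begin{lemma}\label{le:tree}
1) We have $n_{k+l+1}\le d\,n_kn_l$. Hence $\rho$ exists and $\rho^{k+1}\le d\,n_k$. For every integer $s\ge2$,
\begin{equation}\label{eq:mom}
\E Z_k^s\le n_k+\sum_{j<k}n_j\sum_{\mathcal P}\prod_{I\in\mathcal P}d\,\E Z_{k-j-1}^{|I|},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,s\}$ into at least two parts.

\noindent 2) We have $\E\,\T^k1(\G)=n_k$ and $n_{k+1}=d\,\E[V_k(\G)p(\G,\G')]\ge\rho_0n_k$. Almost surely,
\begin{equation}\label{eq:har}
\rho_0\,n_k^3/\E V_k^2\ \le\ \T^{k+1}1\ \le\ d\,n_k .
\end{equation}
3) If $\rho_0^2>d$, then $\E V_k^2\le\Xi\,n_k^2$ for all $k$, where $\Xi=d^2/(\rho_0^2-d)$.
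\end{lemma}

\begin{proposition}\label{pr:D}
We have $d<D\le d+c$, and $D=d+\beta+o(1)$ as $d\to\infty$. Moreover, let $\rho_\epsilon$ be the value of $\rho$ after each edge is deleted independently with probability $\epsilon$. If $\rho>1$, then $\liminf_{\epsilon\to0}\rho_\epsilon\ge\rho$.
\end{proposition}

\begin{proof}
Lemma \ref{le:tree} gives $\rho\ge\rho_0$ and $\rho^2\le d\,n_1<d^2$, which is the first claim.

Put $b(\G)=\E[dr/(d+r)\mid\G]\in[0,c]$. By Jensen's inequality, $\E[d\psi/(d+\psi)]\le\E b\le\beta$, so $\E b\to\beta$. Also $n_{k+1}/n_k=d-\E[bV_k]/n_k$, which is within $c\sqrt{\Xi-1}$ of $d-\E b$. As $\Xi\to1$, we get $\rho=d-\beta+o(1)$, and hence the second claim.

The thinned model is the original one with $d,\kappa,c$ multiplied by $1-\epsilon$. Jensen's inequality gives $n_{k,\epsilon}\le n_k$. Conversely, let $q_R(\omega)\in[0,1]$ be the posterior probability of $\omega\subset S$ given the ball of radius $R$, computed in the unthinned model. Then
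$$n_{k,\epsilon}\ge\E_\epsilon\sum_{|\omega|=k}\big(2q_R(\omega)\one_{\omega\subset S}-q_R(\omega)^2\big).$$
The right side tends to $n_k$ as $\epsilon\to0$ and then $R\to\infty$. Hence $n_{k,\epsilon}\to n_k$. Iterating the lower bound in \eqref{eq:har} shows that it is also a lower bound on $\rho^{k+1}$. Apply this to the thinned model, with \eqref{eq:mom} for $s=2$:
$$\liminf_{\epsilon\to0}\rho_\epsilon^{k+1}\ge\frac{\rho_0n_k^3}{n_k+d^2\sum_{j<k}n_jn_{k-j-1}^2}\ge\rho^{k-o(k)}.$$
It remains to let $k\to\infty$.
\end{proof}

\section{Community detection in the sparse perturbed model}\label{se:sbm}

\subsection{Reconstruction when $\lambda^2>D$, with unknown parameters}

\begin{theorem}\label{th:alg}
There is a randomized polynomial-time algorithm, whose only input is $G$, that achieves weak recovery for all $d,\lambda,\kappa,c$ such that $\lambda^2>D$.
\end{theorem}

The algorithm holds out each edge with probability $\epsilon$. This splits $G$ into a kept graph $G_1$ and a held-out graph $G_2$. By Proposition \ref{pr:D}, we may fix a rational $\epsilon\in(0,1/2)$ with $\theta^2\rho_\epsilon>1$. There are three steps.
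\begin{enumerate}
\item A spectral computation on $G_1$ gives a subspace, of dimension a small multiple of $N$, which almost contains a vector correlated with $\sigma$ (Lemma \ref{le:local}).
\item Near that subspace, $G_2$ acts like a matrix of bounded Frobenius norm (Lemma \ref{le:fresh}).
\item Such a matrix is fitted by convex programming, and a search in bounded dimension finds the communities.
\end{enumerate}
The use of a semidefinite seminorm to control a sparse graph follows \cite{GV}.

Write $\|x\|_s^s=\frac1N\sum_u|x_u|^s$, and $\|\cdot\|_F$ for the usual Frobenius norm. A \emph{local rule} defines a matrix $M$ through a finite table of rationals, as follows. The entry $M_{uv}$ depends on the isomorphism class of a ball of fixed radius around $u$ in $G_1$, with $v$ distinguished. It is zero if $v$ is outside the ball or if the ball exceeds a fixed size. We write $\xi=M\sigma$.

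\begin{lemma}\label{le:local}
There is $K_0$ such that, for every $\tau>0$, some local rule satisfies w.h.p.
$$\langle\xi,\sigma\rangle\ge1/2,\qquad\|\xi\|_4\le K_0,\qquad\|M\|_F^2\le\tau N.$$
\end{lemma}

It is essential that $K_0$ does not depend on $\tau$. Given $\eta>0$, let $P$ project on the left singular vectors of $M$ with singular value above $\eta$. Define
$$\K=\Big\{X\succeq0:\ \sum_uX_{uu}^2\le K_0^4N,\ \Tr\big((I-P)X\big)\le\eta^2N\Big\},\qquad \|Z\|_\K=\sup_{X\in\K}\frac{|\Tr ZX|}{N}.$$
The set $\mathcal X=\{x:xx^\top\in\K\}$ is convex and symmetric, and w.h.p.\ contains $\xi$. Given an integer $L$, let $A$ be the adjacency matrix of the edges of $G_2$ whose endpoints are at distance more than $L$ in $G_1$.

\begin{lemma}\label{le:fresh}
For all $K_0,\delta>0$ there are $L,\eta,\tau,K_1$ with the following property. If a local rule has $\|M\|_F^2\le\tau N$ w.h.p., then w.h.p.\ some symmetric matrix $\Lambda$ satisfies
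$$\|\Lambda\|_F\le K_1,\qquad\|A-\Lambda\|_\K\le\delta,\qquad\big\|\Lambda\xi-\epsilon\lambda\langle\xi,\sigma\rangle\sigma\big\|_2=o(1).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:alg}]
Suppose first that the algorithm is given the constants above and the table of $M$, with $\delta\le\epsilon|\lambda|/150$. By convex programming it finds a symmetric $\hat\Lambda$ with $\|\hat\Lambda\|_F\le2K_1$ and $\|A-\hat\Lambda\|_\K\le2\delta$. By polarization, $|\langle x,(\Lambda-\hat\Lambda)y\rangle|\le6\delta$ for all $x,y\in\mathcal X$.

Let $Q$ project on the eigenvectors of $\hat\Lambda$ whose eigenvalues exceed $\delta/K_0^2$ in modulus. Its rank is bounded independently of $N$. For each $z$ in a fine net of the ball of radius $K_0$ in its range, approximately minimize $\|Qx-z\|_2$ over $x\in\mathcal X$. This gives a list of bounded length, one member of which has $\|Q(x-\xi)\|_2\le\delta/(2K_0K_1)$. For this member $\|\hat\Lambda(x-\xi)\|_2\le3\delta/K_0$, and therefore $|\langle x-\xi,\Lambda\xi\rangle|\le15\delta$. The two lemmas now give $|\langle x-\xi,\sigma\rangle|\le1/5+o(1)$, so that $\langle x,\sigma\rangle\ge1/4$ w.h.p.

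Clip every vector of the list at a level $t$ with $K_0^4/t^3\le1/8$, and divide it by $t$. The list now lies in $[-1,1]^N$, and one member has overlap at least $1/(8t)$.

To remove the knowledge of the parameters, note that the tunings $(\epsilon,K_0,\delta,L,\eta,K_1,\text{table})$ may be taken in a countable set. Each runs in polynomial time, with an absolute exponent, and returns a list, possibly empty, of length bounded in terms of the tuning. Run them in a fixed order within a larger polynomial time budget, and concatenate the lists into $x_1,x_2,\dots$. There are constants $j_0,\varepsilon_0>0$ such that w.h.p.\ $\langle x_j,\sigma\rangle\ge\varepsilon_0$ for some $j\le j_0$.

Put $\bar x=\sum_j2^{-j}U_jx_j$, with $U_j$ independent and uniform on $[-1,1]$. Then $\Pb\{|\langle\bar x,\sigma\rangle|\le\varepsilon\}\le2^{j_0}\varepsilon/\varepsilon_0+o(1)$. Output independent signs with means $\bar x_u$, which changes the overlap by $o(1)$ w.h.p.
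\end{proof}

\subsection{The exact threshold when the geometric graph is subcritical}

\begin{theorem}\label{th:exact}
Assume that one of the following holds:
\begin{enumerate}
\item $c<c_*(\kappa)$ and $d\ge d_0(\kappa,c)$, for a suitable finite $d_0$;
\item $d$ is arbitrary and $c\le c_0(\kappa,d)$, for a suitable positive $c_0$.
\end{enumerate}
Then weak recovery is achieved in polynomial time if $\lambda^2>D$, and recovery is impossible if $\lambda^2\le D$.
\end{theorem}

For later use, we prove impossibility for a wider class of noises, whose vertices may carry observed marks from a finite set. A noise $H$, independent of $(S,\sigma)$, is \emph{admissible} if:

\noindent -- it is obtained from an exchangeable marked graph with $O(N)$ edges w.h.p., by keeping each edge independently with a fixed probability in $(0,1)$;

\noindent -- the empirical law of its rooted marked components converges in probability to a deterministic law $\nu$ on finite graphs, for which \eqref{eq:psi} holds with some constant $c$.

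\noindent Definition \eqref{eq:D}, Lemma \ref{le:tree} and the expansion $D=d+\beta+o(1)$ use only \eqref{eq:psi}. They therefore apply to admissible noises.

Call \emph{islands} the components left when the bridges of a graph are removed. The islands of $\G$ form a tree, and the depth $|v|$ is the number of bridges between $o$ and $v$. A \emph{branch} is the side of a bridge that does not contain $o$. Let $Y_R$ consist of $\G$ and of all labels and edge types in the subgraph induced on depths at least $R$. For $R\ge1$, it consists of the root island and of the observation $Y_{R-1}$ of each adjacent branch. The variables
$$m_R=\E[\sigma_o\mid Y_R]$$
form a reversed martingale. We put $\m=\lim_R\E m_R^4$.

\begin{lemma}\label{le:graph}
For an admissible noise, $\m=0$ implies that recovery is impossible.
\end{lemma}

Let $\He^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$ be the squared Hellinger distance, and extend $\psi$ bilinearly to laws on the support of $\nu$. The triangle inequality in $\ell^2$ gives
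\begin{equation}\label{eq:sub}
\Big(\sqrt{d+\psi(F,\alpha)}-\sqrt{d+\psi(F,\alpha')}\Big)^2\le\sum_{F'}\psi(F,F')\Big(\sqrt{\alpha(F')}-\sqrt{\alpha'(F')}\Big)^2,
\end{equation}
also when $F$ is a law. Let $\zeta$ be the least constant such that, for all $\alpha,\alpha'$,
$$\E\Big[|C|\Big(\sqrt{d+\psi(C,\alpha)}-\sqrt{d+\psi(C,\alpha')}\Big)^2\Big]\le\zeta\,\He^2(\alpha,\alpha').$$
Fix $d_1>1$. With a constant $s=s(d_1)$ chosen in the proof of Lemma \ref{le:step}, put
$$\Omega(C)=|C|^5e^{s\deg_C(o)},\qquad\mu=\sup_F\E[\psi(C,F)\Omega(C)].$$
We claim that
\begin{equation}\label{eq:zeta}
\zeta\le\mu,\qquad\text{and}\qquad\zeta\to0\ \text{ as }d\to\infty\ \text{ if }\mu<\infty.
\end{equation}
Indeed, by \eqref{eq:sub}, clusters with more than $L\ge0$ vertices contribute at most $\mu/(L+1)$ to $\zeta$. For each of the finitely many other clusters $F$, we have $\psi(F,\cdot)\le\mu/\nu(F)$. Since $\|\alpha-\alpha'\|_{\ell^1}\le2\He(\alpha,\alpha')$, the left side of \eqref{eq:sub} is then at most $\mu^2\He^2(\alpha,\alpha')/(d\,\nu(F)^2)$.

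We will work under the assumption
\begin{equation}\label{H}\tag{$H$}
d\ge d_1,\qquad\max\{\mu,\E\,\Omega(C)\}\le\mu_0,\qquad\max\{\mu/d,\zeta\}\le\delta,\qquad\theta^2\rho\le1,
\end{equation}
where $\delta>0$ is small enough in terms of $d_1$ and $\mu_0$. In this subsection and in Appendix \ref{ap:conv}, the constants $K$ depend only on $d_1$ and $\mu_0$. Lemma \ref{le:tree} applies with $c=\mu$. Since $\rho\ge\rho_0$, Assumption \eqref{H} implies
$$d\theta^2\le2,\qquad\theta^2\le\theta_0^2:=\frac{2}{1+d_1}<1,\qquad d\,\Xi/\rho_0\le K.$$

The next lemma says that distant labels and types tell very little about the geometric cluster of the root. Let $\alpha(Y)$ be the conditional law of the isomorphism class of $C$ given $Y$.

\begin{lemma}\label{le:stab}
Under \eqref{H}, $\ \limsup_R\E\,\He^2\big(\alpha(Y_R),\alpha(\G)\big)\le K\m$.
\end{lemma}

Consequently, information on the labels propagates through $\T$, up to an error of fourth order. We measure information by $\varphi(m)=m\artanh m$, which corresponds to the symmetrized relative entropy used in \cite{KF}.

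\begin{lemma}\label{le:step}
Under \eqref{H}, $\E\varphi(m_1)<\infty$, and for every function $f$ of $\G$ with values in $[0,1]$,
$$\limsup_R\Big(\E\big[f\,\varphi(m_R)\big]-\E\big[\T f\cdot\varphi(\theta m_{R-1})\big]\Big)\le K\delta^{3/8}\m .$$
\end{lemma}

\begin{proposition}\label{pr:conv}
For an admissible noise satisfying \eqref{H}, recovery is impossible.
\end{proposition}

\begin{proof}
We may assume $\theta\ne0$. Let $0<t<\theta^2$, so that $t\rho<1$. By \eqref{eq:har} and the third part of Lemma \ref{le:tree}, a multiple $f$ of $\sum_{k\ge0}t^k\T^k1$ satisfies $1/K\le f\le1$. It also satisfies $\T f\le f/t$.

By convexity, $\E[f\varphi(m_R)]$ decreases to a limit $\ell\le\E\varphi(m_1)$. The power series of $\varphi$ gives
$$\varphi(\theta m)\le\theta^2\Big(\varphi(m)-\frac{1-\theta_0^2}{3}m^4\Big).$$
Lemma \ref{le:step} therefore yields
$$\ell\le\frac{\theta^2}{t}\Big(\ell-\frac{\m}{K}\Big)+K\delta^{3/8}\m .$$
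Let $t\uparrow\theta^2$. As $\ell$ stays bounded, we get $\m\le K^2\delta^{3/8}\m$. Thus $\m=0$ for small $\delta$, and Lemma \ref{le:graph} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
By Theorem \ref{th:alg}, only impossibility remains. For $c<c_*$ the geometric graph is admissible, since it is a percolation of the graph with the same $\gamma$ and with $\kappa=1$. The size of $C_{\max}$ has all moments and its root degree is Poisson. So Lemma \ref{le:psi} gives $\mu\le c\,\E\,\Omega(C_{\max})<\infty$, and also $\E\,\Omega(C)\le\E\,\Omega(C_{\max})$.

In the first case, take $d_1=2$. By \eqref{eq:zeta}, Assumption \eqref{H} holds for large $d$. In the second case with $d>1$, take $d_1=d$. Then \eqref{H} holds for small $c$, because $\mu\to0$. If $d\le1$, then $\lambda^2<d$ and recovery is impossible even without noise \cite{MNS15}.
\end{proof}

\subsection{The case of a geometric graph of arbitrary strength}

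\begin{theorem}\label{th:all}
Fix $\kappa\in(0,1)$, $c>0$ and $\eta>0$. For all large enough $d$, weak recovery is achieved in polynomial time if $\lambda^2\ge d+\beta+\eta$, and recovery is impossible if $\lambda^2\le d+\beta-\eta$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{th:alg} and Proposition \ref{pr:D}. For the second, we reveal so much of $H$ that the remaining noise is admissible, while keeping nearly all of its bridges.

Realize $H$ as a percolation of a geometric graph $H^+$ with the same $\gamma$ and with $\kappa^+\in(\kappa,1)$. Fix $L$. In a component of $H^+$ with more than $2L$ vertices, call a side of a bridge \emph{small} if it has at most $L$ vertices. Two small sides cannot cover the component, so they are nested or disjoint. For the same reason, a maximal small side is attached to a vertex that lies in no small side.

Remove the components with at most $2L$ vertices, and the maximal small sides attached to vertices of degree at most $L$. Call the remaining vertices the \emph{core}. Let $J^+$ consist of the edges of $H^+$ that are not inside the core, and let $J=J^+\cap H$. The components of $J^+$ have bounded size and contain at most one core vertex. Mark each core vertex with the isomorphism class of its rooted component in $J^+$, and leave the other vertices blank.

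This construction is local, so the frequencies of the marked components of $J^+$ converge in probability. Passing to a subsequence, we may suppose that they converge almost surely. Condition on the isomorphism class of $H^+$. Then $J^+$ is a uniformly labelled copy of a fixed marked graph, and $J$ is a percolation of it. There are finitely many possible components of $J$, and both sides of a bridge in a possible component are possible components. Hence $J$ is admissible, with $\mu<\infty$.

Given the marks, the permutations of the blank vertices act transitively on the possible values of $J^+$. Therefore $J$ is conditionally independent of the edges of $H$ inside the core. So $G$ can be simulated from $S\cup J$ and the marks. By Proposition \ref{pr:conv} and \eqref{eq:zeta}, recovery is impossible for large $d$ whenever
$$\lambda^2\le D_J=d+\beta_J+o(1).$$

It remains to compare $\beta_J$ with $\beta$. By Lemma \ref{le:psi}, the bridges of $H$ with a side of size at most $L$ account for nearly all of $\beta$ when $L$ is large. If no edge of $H^+\setminus H$ touches that side, such a bridge is also a bridge of $J$, unless it hangs in a maximal small side attached to a vertex of degree above $L$. Those exceptions have density at most $L\,\E[\deg\cdot\one_{\deg>L}]$. This tends to $0$ uniformly in $\kappa^+$, as the degrees have Poisson tails. Taking $L$ large, and then $\kappa^+$ close to $\kappa$, gives $\beta_J\ge\beta-\eta/2$.
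\end{proof}

\section*{Conclusion}

A sparse geometric perturbation does move the detection threshold, and the shift is governed by its bridges. Above the effective degree, recovery needs neither exponential time nor knowledge of the noise.

Two limitations should be stressed. First, we have not proved that $D$ is the exact threshold when $c\ge c_*$, where the two bounds meet only up to $o(1)$ at large $d$, nor when $c$ and $d$ are both moderate. Second, the algorithm is polynomial but its constants make it impractical. It would be interesting to reach $D$ with a single eigenvector of a weighted non-backtracking matrix.

\begin{thebibliography}{99}\small
\bibitem{ABS} E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. \emph{Inf. Inference}, 2021.
\bibitem{ABRS} E. Abbe, E. Boix-Adser\`a, P. Ralli, C. Sandon. Graph powering and spectral robustness. arXiv:1809.04818.
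\bibitem{AN} M. Aizenman, C. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 1984.
\bibitem{AL} D. Aldous, R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 2007.
\bibitem{ASV} K. Avrachenkov, L. Sibemberg, A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321.
\bibitem{BCMR} C. Borgs, J. Chayes, E. Mossel, S. Roch. The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels. \emph{FOCS}, 2006.
\bibitem{CL} M. Chebunin, G. Last. On strong sharp phase transition in the random connection model. arXiv:2512.00213.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem{DDNS} J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. arXiv:2111.08568.
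\bibitem{GV} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{HLM} S. Heimlicher, M. Lelarge, L. Massouli\'e. Community detection in the labelled stochastic block model. arXiv:1209.2910.
\bibitem{Hig} F. Higgs. Exponential decay for the random connection model using asymptotic transitivity. arXiv:2509.02310.
\bibitem{HHMRS} S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
\bibitem{KF} C. K\"ulske, M. Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees. \emph{Electron. Commun. Probab.}, 2009.
\bibitem{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
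\bibitem{MR} R. Meester, R. Roy. \emph{Continuum Percolation}. Cambridge University Press, 1996.
\bibitem{MRW} S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.
\bibitem{MPW} A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem{MNS15} E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{MNS18} E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.
\bibitem{MSS} E. Mossel, A. Sly, Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362.
\bibitem{PP} S. P\'ech\'e, V. Perchet. Robustness of community detection to random geometric perturbations. \emph{NeurIPS}, 2020. arXiv:2011.04298.
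\bibitem{PWBM} A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.
\bibitem{Sly} A. Sly. Reconstruction for the Potts model. \emph{Ann. Probab.}, 2011.
\bibitem{SM} L. Stephan, L. Massouli\'e. Robustness of spectral methods for community detection. \emph{COLT}, 2019.
\end{thebibliography}

\appendix

\section{Technical proofs of Section \ref{se:local}}

\subsection{Proof of Lemma \ref{le:psi}}

The left side of \eqref{eq:psi} defines a measure $\tilde\nu$ on pairs of rooted graphs. It is symmetric by mass transport. By the Mecke formula, it is computed by adding a point $v$ to the model, and requiring that $v$ be joined to $o$ and to no other vertex of the cluster $C$ that $o$ had before. The side of $o$ is then $C$. Dropping the second requirement shows that both marginals of $\tilde\nu$ are at most $c\nu$.

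If both sides were infinite, the model without $v$ would have two infinite clusters. So $\tilde\nu$ is carried by pairs with a finite coordinate, which must be an atom of $\nu$. There are countably many such atoms, so the bound on the marginals implies $\tilde\nu\ll\nu\otimes\nu$. The density is $\psi$.

Suppose $c<c_*$. Condition on $U$ and on the finite cluster $C$ with its positions. By the multivariate Mecke formula, the other points form a random connection model whose intensity is thinned by the probability of having no edge to $C$. The cluster of $v$ among them is thus dominated by $C_{\max}$. This gives the bound involving $\Omega$.

Clearly $0<\beta\le\E[cU]=c/2$. A bridge with a finite side is recognized locally, and $H$ has fewer than $N$ bridges. Hence $\beta\le2$. Finally, a bridge lies in no triangle. Given $U$, the mean number of edges at $o$ that lie in no triangle is
$$\frac{cU}{\pi}\int_{\mathbb R^2}e^{-|x|^2}\exp\Big(-\frac{cU\kappa}{2}e^{-|x|^2/2}\Big)dx=2cU\int_0^1ye^{-cU\kappa y/2}\,dy\le\min\Big\{cU,\frac{8}{\kappa^2cU}\Big\}.$$
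Bounded convergence gives $\beta\to0$ as $c\to\infty$. \qed

\subsection{Proof of Lemma \ref{le:tree}}

Let $T$ be a finite rooted tree with $|T|$ edges. Let $\G_T$ be obtained by rooting an independent copy of $\G$ at each vertex of $T$. Repeated use of the Mecke formula gives
\begin{equation}\label{eq:glue}
\E\sum_{\iota:T\hookrightarrow S}\Phi(\G,\iota)=d^{|T|}\,\E\,\Phi(\G_T,T),
\end{equation}
where the embeddings send the root to $o$. Suppose that an edge $e$ splits $T$ into $T_1$ and $T_2$. By \eqref{eq:cut}, given $e\in S$, the types on its two sides are independent and have their usual posterior laws. Therefore
\begin{equation}\label{eq:chain}
q(T)=p(\G_{T_1},\G_{T_2})\,q_{\G_{T_1}}(T_1)\,q_{\G_{T_2}}(T_2),
\end{equation}
where the subscript indicates the graph in which the posterior is computed.

1) The mean number of embeddings of $T$ in $S\cap S'$ is $n(T)=d^{|T|}\E\,q_{\G_T}(T)$. By \eqref{eq:chain}, $n(T)\le d\,n(T_1)n(T_2)$. In particular the sequence $d\,n_{k-1}$ is submultiplicative, and Fekete's lemma applies. For \eqref{eq:mom}, classify the $s$-tuples of paths by the length $j$ of their common initial segment and, if $j<k$, by the partition given by their next edges. Then cut those edges.

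2) Apply \eqref{eq:chain} successively from one end of a path with $k+1$ edges. This shows that $\T^{k+1}1(F)$ is $d^{k+1}$ times the mean of $q$ on the glued path whose last vertex carries $F$. Averaging over $F$ gives $n_{k+1}$. If instead we cut the last edge first and use \eqref{eq:glue}, we find
$$\T^{k+1}1(F)=d\,\E[V_k(\G)\,p(\G,F)]\qquad\text{for almost every }F.$$
This gives the formula for $n_{k+1}$ and the upper bound in \eqref{eq:har}. By \eqref{eq:psi}, the mean of $1/p$ over either argument is at most $1+c/d$. Jensen's inequality then gives $n_{k+1}\ge\rho_0n_k$. The lower bound in \eqref{eq:har} is H\"older's inequality $(\E V_k)^3\le\E[V_kp]\,\E[V_k^2]\,\E[1/p]$.

3) Use \eqref{eq:mom} with $s=2$, together with $n_j\le d^j$ and $n_{k-j}\le\rho_0^{-j}n_k$. This gives $\E V_k^2\le\E Z_k^2\le n_k^2\sum_{j=0}^kd^{j+2}\rho_0^{-2j-2}\le\Xi\,n_k^2$. \qed

\section{Technical proofs for the algorithm}

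\subsection{Proof of Lemma \ref{le:local}}

All quantities refer to the limit of $G_1$, for which $\theta^2\rho>1$. Choose $1<\rho_-<\rho<\rho_+<\theta^2\rho_-^2$, and put $\hat n_k=\max_{j\le k}n_j\rho_-^{k-j}$. Then $1\le\hat n_j\le K\rho_+^j$ and $\hat n_{k-j}\le\rho_-^{-j}\hat n_k$. Since $\sum_j\rho_+^j\rho_-^{-2j}<\infty$, induction on $s$ in \eqref{eq:mom} gives
\begin{equation}\label{eq:Zs}
\|Z_k\|_{L^s}\le K_s\hat n_k\qquad\text{for all }k.
\end{equation}
As $n_k\rho_-^{-k}\to\infty$, there are infinitely many $k$ with $\hat n_k=n_k$. Fix one of them.

The paths from $o$ with $q>0$ consist of bridges, so they lie in a tree. Let $[u,v]$ denote a path in that tree. Put $M_{ov}=q([o,v])/(\theta^kn_k)$ when $v$ is at level $k$ of the tree, $M_{ov}=0$ otherwise, and $\xi_o=\sum_vM_{ov}\sigma_v$. Then
$$\E[\sigma_o\xi_o]=1,\qquad\E\sum_vM_{ov}^2=\frac{1}{\theta^{2k}n_k},$$
and the last quantity is below $\tau/2$ when $k$ is large. We now bound $\E\xi_o^4$ independently of $k$.

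Given $(\G,S)$, reveal the labels outwards along the tree. If $u^-$ is the parent of $u$, the variables $s_u=\sigma_u-\theta\one_{u^-u\in S}\,\sigma_{u^-}$, with $s_o=\sigma_o$, are martingale differences bounded by $2$. We have $\theta^kn_k\xi_o=\sum_ua_us_u$, where, for $u$ at level $j$,
$$a_u=\theta^{k-j}\sum_{v\text{ below }u,\text{ at level }k}q([o,v])\,\one_{[u,v]\subset S}.$$
Azuma's inequality gives $\|\theta^kn_k\xi_o\|_{L^4}^2\le K\|\sum_ua_u^2\|_{L^2}$.

Let $\Gamma(o,u)$ indicate that $o$ and $u$ are joined by a path of length $j$ in $S'\cap S''$. Let $g(u)$ be the product of the numbers of paths of length $k-j$ from $u$ in $S\cap S'$ and in $S\cap S''$. Expressing each factor $q$ through a replica, we get
$$\sum_{u\text{ at level }j}a_u^2\le\theta^{2(k-j)}\,\E\Big[\sum_u\Gamma(o,u)g(u)\ \Big|\ \G,S\Big].$$
The row sum $Z=\sum_u\Gamma(o,u)$ has the law of $Z_j$. Two applications of Cauchy--Schwarz, followed by mass transport and H\"older's inequality, give
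$$\E\Big(\sum_u\Gamma(o,u)g(u)\Big)^2\le\E\sum_u\Gamma(o,u)Z\,g(u)^2\le(\E Z^3)^{1/2}\big(\E[Zg(o)^4]\big)^{1/2}\le\|Z_j\|_{L^3}^2\|Z_{k-j}\|_{L^{12}}^4.$$
By \eqref{eq:Zs} and the choice of $k$,
$$\Big\|\sum_ua_u^2\Big\|_{L^2}\le K\theta^{2k}n_k^2\sum_j\Big(\frac{\rho_+}{\theta^2\rho_-^2}\Big)^j\le K\theta^{2k}n_k^2 .$$
Thus $\E\xi_o^4\le K$.

Finally, replace $q$ by the posterior given a large ball, summed over the paths of length $k$ to $v$. Set it to zero on very large balls, and round the entries to rationals. By martingale convergence and dominated convergence, the three moments above change arbitrarily little. Local convergence transfers them to $G_1$. \qed

\subsection{Proof of Lemma \ref{le:fresh}}

We may split $S=S_1\cup S_2$ and $H=H_1\cup H_2$ with independent coins. Indeed, the true splitting has density at most $\epsilon^{-|S\cap H|}$ with respect to this one, and $\E|S\cap H|=O(1)$. We identify graphs with their adjacency matrices.

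If $Z$ is symmetric and $z$ is its vector of absolute row sums, then Cauchy--Schwarz and H\"older's inequality give
\begin{equation}\label{eq:rows}
|\langle x,Zy\rangle|\le\|z\|_3\|x\|_3\|y\|_3,\qquad\|Z\|_\K\le K_0^2\|z\|_3 .
\end{equation}
The degree vectors of $S$ and $H$ are w.h.p.\ bounded in $\|\cdot\|_4$.

\paragraph{Choice of $L$.}
Call a component of $H_1$ small if it has at most $L$ vertices. Let $B$ consist of the edges of $H_2$ whose endpoints have $H_2$-degree at most $L$ and lie in different components of $H_1$, at least one of them small.

In the limit, $H_1$ has at most one infinite cluster. So, as $L$ grows, each edge of $H_2$ eventually either belongs to $B$, or has endpoints within distance $L$ in $H_1$. In the other direction, an edge of $S_2\cup B$ that is missing from $A$ lies on a cycle of length at most $L+1$ through an edge of $S$, and there are $o(N)$ such edges. Hence $A-S_2-B$ is supported on a set of vertices whose limiting density tends to $0$ as $L\to\infty$. By \eqref{eq:rows}, we can fix $L$ so that $\|A-S_2-B\|_\K\le\delta/2$ w.h.p.

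\paragraph{Definition of $\Lambda$.}
Condition on $(\sigma,S_1,H_1)$, which determines $P$. Consider the group of automorphisms of $H_1$ that move only vertices of small components. By exchangeability, the conditional law of $B$ is invariant under this group. Let $\bar B$ be the average of $B$ over its orbit, and put
$$\Lambda=\frac{\epsilon\lambda}{N}\sigma\sigma^\top+\Psi,\qquad\Psi=\frac{\epsilon d}{N}\one\one^\top+\bar B .$$
W.h.p.\ every connected graph with at most $L$ vertices occurs at least $N/K$ times as a component of $H_1$. If $v$ is in a small component and $u$ in another component, the stabilizer of $u$ thus moves $v$ to at least $N/K-1$ places. The rows of $\bar B$ sum to at most $L$, so its entries are $O(1/N)$. This gives $K_1$.

Given $(H_1,H_2)$, the bounded variables $\xi_u$ are centered, by the symmetry $\sigma\mapsto-\sigma$. The neighbourhoods of two uniformly chosen vertices are asymptotically independent under this conditioning. Hence
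$$\E\big[\|\Psi\xi\|_2^2\mid H_1,H_2\big]\le\frac K{N^2}\sum_{u,v}\big|\E[\xi_u\xi_v\mid H_1,H_2]\big|\to0$$
in probability. This is the claim on $\Lambda\xi$.

\paragraph{Concentration.}
Put $Z=S_2+B-\Lambda$. Condition again on $(\sigma,S_1,H_1)$, and also on the orbit of $B$. For a fixed $x\in[-t,t]^N$ and large $N$,
\begin{equation}\label{eq:conc}
\Pb\{|\langle x,Zx\rangle|>\delta/4\}\le e^{-\chi N},
\end{equation}
where $\chi>0$ depends on $L,t,\delta$ but not on $\eta$ or $\tau$.

For $S_2$ this is Bernstein's inequality. Outside $S_1$ and the diagonal, its entries are independent with means $(1+o(1))\epsilon(d+\lambda\sigma_u\sigma_v)/N$. For $B$, which is uniform on its orbit, expose the images of the small components one at a time. Two choices of one image can be coupled so that the final permutations differ on at most two components. The martingale increments are therefore $O(L^2t^2/N)$, and Azuma's inequality applies.

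Take an $\eta$-net of the $\|\cdot\|_2$-ball of radius $1/\eta$ in the range of $P$, and clip its points at $\pm t$. The rank of $P$ is at most $\tau N/\eta^2$, so the resulting set $\mathcal N$ has at most $(3/\eta^2)^{\tau N/\eta^2}$ elements.

Let $X\in\K$ and let $g$ be a centered Gaussian vector with covariance $X$. Then $\E\|g\|_4^4\le3K_0^4$ and $\E\|g-Pg\|_2^2\le\eta^2$. Let $g^t$ be $g$ clipped at $\pm t$, and let $x\in\mathcal N$ come from the net point nearest to $Pg$. We have $\E\|g-g^t\|_3^3\le3K_0^4/t$. Separating the event $\|g\|_2>1/\eta$, we also have
$$\E\|g^t-x\|_3^3\le2t\,\E\|g^t-x\|_2^2\le8t(1+t^2K_0^2)\eta^2 .$$
The absolute row sums of $Z$ are bounded in $\|\cdot\|_3$. So, choosing $t$ large and then $\eta$ small, \eqref{eq:rows} gives
$$\frac{|\Tr ZX|}{N}=|\E\langle g,Zg\rangle|\le\max_{x\in\mathcal N}|\langle x,Zx\rangle|+\frac\delta4 .$$
Finally, choose $\tau$ so small that $|\mathcal N|\le e^{\chi N/2}$. A union bound in \eqref{eq:conc} gives $\|Z\|_\K\le\delta/2$ w.h.p. \qed

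\section{Technical proofs for impossibility}\label{ap:conv}

\subsection{Proof of Lemma \ref{le:graph}}

Let $\mathbf N=(N_F)$ count the components of $H$ in each unrooted marked isomorphism class, and put $w(F)=|\Aut F|\lim N_F/N$. Counting rootings of components shows that
\begin{equation}\label{eq:w}
\psi(F,F')=\frac{w(F\oplus F')}{w(F)w(F')}.
\end{equation}
By exchangeability, for a marked graph $h$ with counts $\mathbf n$,
\begin{equation}\label{eq:law}
\Pb\{H=h\}=\Pb\{\mathbf N=\mathbf n\}\,\frac1{N!}\prod_Fn_F!\,|\Aut F|^{n_F}.
\end{equation}

\paragraph{The law of $\mathbf N$ is smooth.}
Suppose $w(F\oplus F')>0$, and let $\mathbf s$ be the change in $\mathbf N$ caused by splitting one such component into $F$ and $F'$. Delete each edge of $H$ with probability $N^{-3/4}$. As $H$ is a percolation on $O(N)$ edges, this changes its law by $o(1)$ in total variation.

Now condition on $H$, select the relevant bridge in each component of type $F\oplus F'$, and condition on the deletions of all other edges. The new count vector is a constant plus $\mathbf s$ times a binomial variable whose variance tends to infinity. Hence $\mathbf N$ and $\mathbf N+\mathbf s$ are $o(1)$ apart in total variation. The same holds for every fixed integer combination of such shifts. Thus $\Pb\{\mathbf N=\mathbf n+\mathbf s\}/\Pb\{\mathbf N=\mathbf n\}$, evaluated at $\mathbf n=\mathbf N$, tends to $1$ in probability.

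\paragraph{The posterior is local.}
Fix two vertices $o,o'$ and an integer $R\ge1$. Reveal the islands of $H$ with their edges, and contract them in $G$. Let $W$ be the union of the islands at distance less than $R$ from that of $o$. Reveal also the restrictions of $\sigma$, $S$ and $H$ to the complement of $W$. Let $W^+$ be $W$ together with the revealed components of $H$ adjacent to it in $G$.

The size of $W^+$ is tight, and w.h.p.\ $o'\notin W$. W.h.p.\ the edges that touch $W$ and lie in no island form a tree on the islands of $W$ and these outer components. What remains unknown is the types of these edges and the labels on $W$. We may ignore the configurations with an edge of $S\cap H$ touching $W$, or with a component in $W^+$ having $w=0$. Their prior probability is $o(1)$, and so is their posterior probability w.h.p.

The non-edges of $S$ contribute a factor that is constant up to $1+o(1)$, because $\sum_u\sigma_u=o(N)$. By \eqref{eq:law} and the smoothness of $\mathbf N$, the posterior is therefore proportional, up to $1+o(1)$, to
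$$\prod_{F}Nw(F)\ \prod_{uv}\frac dN(1+\theta\sigma_u\sigma_v).$$
Here $F$ runs over the components of $H$ in $W^+$, and $uv$ over the unknown edges that are put in $S$. The first product has one more factor than the second, so the power of $N$ is constant.

By \eqref{eq:cut} and \eqref{eq:w}, applied to one bridge at a time, the same formula gives the posterior in $\G$ given $Y_R$. Since $\sigma_{o'}$ has been revealed, Jensen's inequality and local convergence yield
$$\limsup_N\E\big[\E[\sigma_o\sigma_{o'}\mid G]^2\big]\le\E m_R^2 .$$
If $\m=0$, the left side is zero. For any estimator with $\langle x,x\rangle=1$, Cauchy--Schwarz then gives
$$\E\langle x,\sigma\rangle^2\le\Big(\frac1{N^2}\sum_{u,v}\E\big[\E[\sigma_u\sigma_v\mid G]^2\big]\Big)^{1/2}\to0 .$$
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{le:stab}}

Let $\Pb_R$ be the law of $Y_R$. For an observation $y$, let $x(y)$ be $\theta$ times the posterior mean of its root label. Given $C$ and its labels, which are independent, consider the branches attached by edges of $S$ to the vertices $v\in C$ of depth less than $R$. Their observations form independent Poisson processes with intensities
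$$d\,\big(1+\sigma_vx(y)\big)\,\Pb_{R-|v|-1}(dy).$$

To \emph{neutralize} $v$ is to replace $\sigma_v$ by $0$ in this formula. This does not affect the law of $(\G,C)$. Once $\sigma_v$ is averaged out, the true process has density $\frac12\sum_\pm\prod_i(1\pm x_i)$ with respect to the neutral one. The variance of this density is $\cosh(d\,\E x^2)-1$, and $d\theta^2\le2$. So, given $C$, neutralizing a set of vertices moves the law by at most
\begin{equation}\label{eq:neut}
\sum_v4\,\E m_{R-|v|-1}^4\qquad\text{in squared Hellinger distance.}
\end{equation}

Let $\Pi_R(\G)$ be the law of $Y_R$ given $\G$. With $\G_i$ the branches adjacent to the root island, define
$$h_R(\G)=\He\Big(\Pi_R(\G),\ \bigotimes_i\Pi_{R-1}(\G_i)\Big),\qquad z_R=\E h_R^2,\qquad u_R=\E\,\He^2\big(\alpha(Y_R),\alpha(\G)\big).$$
Let $z$ and $u$ be their upper limits, which are at most $2$. We will show that
\begin{equation}\label{eq:two}
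u\le K(\m+z)\qquad\text{and}\qquad z\le K\m+8\zeta u .
\end{equation}
As $\zeta\le\delta$, this proves the lemma.

\paragraph{The first inequality.}
Let $[C]$ be the isomorphism class of $C$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
u_R=\E\,\He^2\big(\mathrm{Law}(Y_R\mid\G,[C]),\ \Pi_R(\G)\big).
\end{equation}
By convexity, this can only increase if we condition on $C$ as a subgraph of $\G$. The event $|C|>R$ contributes $o(1)$. Outside this event, neutralize all of $C$. By \eqref{eq:neut}, the cost is at most $K\m$ in the limit. The conditional law of $Y_R$ then becomes the product $\Pi^C$ of the laws $\Pi$, at the appropriate levels, of the branches leaving $C$.

List the islands of $C$ as $b_1,b_2,\dots$ by increasing depth. Let $\G_b$ be the branch starting at the island $b$, with $\G_{b_1}=\G$. We pass from $\Pi_R(\G)$ to $\Pi^C$ by replacing, for each island in turn, the law of its branch by the product of the laws of its sub-branches. A common tensor factor does not change $\He$. Hence
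$$\He^2\big(\Pi_R(\G),\Pi^C\big)\le\Big(\sum_jh_{R-|b_j|}(\G_{b_j})\Big)^2\le2\sum_jj^2\,h_{R-|b_j|}(\G_{b_j})^2 .$$
For $j\ge2$, we have $j\le2|C\setminus\G_{b_j}|$. Move the root to the near end of the bridge leading to $b_j$, by mass transport, and apply \eqref{eq:cut}. The islands of depth $l\ge1$ then contribute at most
$$8\,\E\big[\psi(C,C')\,|C|^3\one_{|C|\ge l}\ h_{R-l}(\G')^2\big]\le8\mu\,l^{-2}z_{R-l}.$$
Summing over $l$ and letting $R\to\infty$ gives the first inequality in \eqref{eq:two}.

\paragraph{The second inequality.}
Let $\Pb^*$ be the law obtained by neutralizing the root island $b_1$. Let $\Pb^\bullet$ be the law under which $b_1$ has the same distribution, but its vertices carry only independent Poisson processes of branches with intensity $d\,\Pb_{R-1}$. Given $\G$, the law $\Pb^\bullet$ is the product that appears in $h_R$.

Under $\Pb^*$, given $C$, the finitely many geometric branches are independent, and each has the law $\Pb_{R-1}$ conditioned on an event of positive probability. So $\Pb^*$ has a density $L$ with respect to $\Pb^\bullet$. By \eqref{eq:cut}, re-rooted at $v\in b_1$, attaching a branch $Y'$ at $v$ multiplies $L(Y)$ by $1+r_v(Y,Y')/d$, where
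$$r_v(Y,Y')=\E^*\big[\psi\big((C,v),\alpha(Y')\big)\ \big|\ Y\big].$$

Put $\bar L=\E^\bullet[L\mid\G]$. By \eqref{eq:neut}, $z_R\le K\E m_{R-1}^4+2\,\E^\bullet(\sqrt L-\sqrt{\bar L})^2$. Apply the Efron--Stein inequality to the branches, conditionally on $\G$, and then the Mecke formula:
\begin{align*}
\E^\bullet\big(\sqrt L-\sqrt{\bar L}\big)^2&\le2\,\E^\bullet\mathrm{Var}\big(\sqrt L\mid\G\big)\\
&\le\E^*\sum_{v\in b_1}\Big(\sqrt{d+r_v(Y,Y')}-\sqrt{d+r_v(Y,Y'')}\Big)^2 .
\end{align*}
Here $Y'$ and $Y''$ are conditionally independent samples of $\Pi_{R-1}(\G')$, and are independent of $Y$.

The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex, so the conditional expectation given $Y$ can be removed from $r_v$. Extend the sum to all $v\in C$ and re-root at $v$. By the definition of $\zeta$, the last display is at most
$$\zeta\,\E\,\He^2\big(\alpha(Y'),\alpha(Y'')\big)\le4\zeta u_{R-1}.$$
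This proves \eqref{eq:two}. \qed

\subsection{Proof of Lemma \ref{le:step}}

Let $\Pb^o$ be the law obtained by neutralizing $o$ only. Index the branches attached to $o$ by $i$, with observations $y_i$, and put $x_i=x(y_i)\in[-\theta_0,\theta_0]$. Let $I$ be the set of those attached by an edge of $S$. In this proof, $\langle\cdot\rangle$ denotes the posterior average under $\Pb^o$ given $Y_R$, and $p_i=\langle\one_{i\in I}\rangle$.

Given $\sigma_o=\pm1$, the density of $Y_R$ with respect to $\Pb^o$ is $L_\pm=\langle\prod_{i\in I}(1\pm x_i)\rangle$. Hence $\artanh m_R=\frac12\log(L_+/L_-)$. This is at most $\deg(o)\artanh\theta_0$ in modulus, so $\E\varphi(m_1)<\infty$. Define $O$ and $\Delta$ by
$$O=\frac{L_+-L_-}{2},\qquad\artanh m_R=\sum_ip_i\artanh x_i+\Delta .$$

Under $\Pb^o$, flipping all labels in any one branch at $o$ preserves the joint law of the observation and $I$. It changes the sign of one $x_i$, and leaves $f$ and the posterior of $I$ unchanged. Expanding $O$ and averaging over these flips, we get
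\begin{equation}\label{eq:dec}
\E[f\varphi(m_R)]=\E^o[fO\artanh m_R]=\E^o\Big[f\sum_ip_i^2\varphi(x_i)\Big]+\E^o[fO\Delta].
\end{equation}

\paragraph{The main term.}
Replace one factor $p_i$ by $\one_{i\in I}$ and use the Mecke formula. The main term becomes
$$d\,\E\big[f(\G\oplus\G')\,\tilde p\;\varphi(x(Y'))\big],\qquad\tilde p=\frac{d}{d+\psi(\alpha^o(Y),\alpha(Y'))}.$$
Here $Y\sim\Pb^o$ and $Y'\sim\Pb_{R-1}$ are independent, and $\alpha^o$ is the posterior under $\Pb^o$. With $p(\G,\G')$ in place of $\tilde p$, this is exactly $\E[\T f\cdot\varphi(\theta m_{R-1})]$.

The map $t\mapsto d/t^2$ is $2/\sqrt d$-Lipschitz on $[\sqrt d,\infty)$. Changing the two arguments of $\psi$ one at a time and using \eqref{eq:sub}, we obtain
$$\E\big(\tilde p-p(\G,\G')\big)^2\le\frac{8\mu}{d}\,(u_R^o+u_{R-1}),$$
where $u_R^o$ is $u_R$ computed under $\Pb^o$. By \eqref{eq:bayes} and \eqref{eq:neut}, $u_R^o\le K(u_R+\E m_{R-1}^4)$. Lemma \ref{le:stab} thus bounds the upper limit of the last display by $K\delta\m$. Since $d\,\varphi(\theta m)\le Km^2$, Cauchy--Schwarz shows that replacing $\tilde p$ by $p$ costs at most $K\sqrt\delta\,\m$ in the limit.

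\paragraph{The factor $O$.}
Put $s_j=d\,\E x^j$. Then $s_1=s_3=0$ and $s_4\le s_2\le2$. By Jensen's inequality, sign symmetry and the Poisson exponential formula,
\begin{equation}\label{eq:O}
\E^oO^4\le\E^o\Big(\prod_{i\in I}(1+x_i)-1\Big)^4=e^{6s_2+s_4}-4e^{3s_2}+6e^{s_2}-3\le K(s_4+s_2^2)\le K\E m_{R-1}^4 .
\end{equation}

\paragraph{The remainder $\Delta$.}
Let $a$ and $b$ be the sums $\sum_{i\in I}\artanh x_i$ and $\frac12\sum_{i\in I}\log(1-x_i^2)$, each minus its posterior mean. Then $2\Delta=\log\langle e^{b+a}\rangle-\log\langle e^{b-a}\rangle$, and both averages are at least $1$. Therefore
$$|\Delta|\le\big|\langle e^b\sinh a-a\rangle\big|\le\big\langle(|a|^3+|ab|)\,e^{|a|+|b|}\big\rangle .$$

Let $I_1,I_2,I_3$ be independent posterior samples of $I$, and let $k_j$ be the number of branches at $o$ outside $I_j$. We have $|I_j\triangle I_l|\le k_j+k_l$. By Jensen's inequality, at $I=I_1$,
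$$a^4+b^2\le K\Big\langle(k_1+k_2)^3\sum_{i\in I_1\triangle I_2}x_i^4\Big\rangle_{I_2},\qquad e^{\frac43(|a|+|b|)}\le\big\langle e^{K(k_1+k_3)}\big\rangle_{I_3},$$
with constants that depend only on $\theta_0$. So, for a suitable $s=s(d_1)$, which we now fix,
$$|\Delta|^{4/3}\le K\Big\langle e^{s(k_1+k_2+k_3)/6}\sum_{i\in I_1\setminus I_2}x_i^4\Big\rangle .$$

In the expectation, $I_1$ may be taken to be the true set $I$. The Mecke formula then turns the branch $i$ into an independent added branch $Y'$, at the price of a factor $d$. Conditionally on $Y'$, formula \eqref{eq:cut} gives
$$\Pb\{i\notin I_2\mid Y'\}\le\frac\mu d,\qquad\E[e^{sk_j}\mid Y']\le\E\,\Omega(C)+e^s\frac\mu d\quad(j=1,2,3).$$
In the second bound, the two terms correspond to $i\in I_j$ and to $i\notin I_j$. By Cauchy--Schwarz and the inequality $e^{s(k_1+k_2+k_3)/3}\le\sum_je^{sk_j}$,
$$\E^o|\Delta|^{4/3}\le K\,d\theta^4\sqrt{\mu/d}\ \E m_{R-1}^4\le K\sqrt\delta\ \E m_{R-1}^4 .$$
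Together with \eqref{eq:O}, H\"older's inequality gives $\E^o|O\Delta|\le K\delta^{3/8}\,\E m_{R-1}^4$. Inserting both estimates in \eqref{eq:dec} proves the lemma. \qed

\end{document}
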